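\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\atanh}{artanh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Pois}{\mathrm{Pois}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\BP}{\widehat{\sigma}^{\,t}_{\rm BP}}
\newcommand{\hP}{\widehat{P}}

\begin{document}
\title{Density Evolution at Bounded Degree in the\\ Degree-correlated Stochastic Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the stochastic block model with two clusters, edge probabilities $a/n$ and $c/n$ inside the clusters, and $b/n$ between them. For balanced clusters with $a\neq c$, Mossel and Xu showed that local belief propagation minimizes the expected fraction of misclassified vertices in a Gaussian limit where the degrees diverge. We prove that it does so for fixed $a,b,c$, provided that $ac\ge b^2/7$ or $b\ge 43$. This includes every assortative model with $a\ne c$, with no assumption on the degree or the signal strength. The minimum is determined by the unique fixed point of density evolution, and $O(\log(1/\epsilon))$ iterations come within $\epsilon$ of it. The same holds for clusters of arbitrary sizes in several explicit regions, which include all assortative models whose larger cluster is also the denser one. The proof uses the Hellinger transform to dominate the asymmetric recursion by a self-adjoint operator, and then bounds the norm of this operator by means of the fixed point equation.
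\end{abstract}

\section{Introduction}
In the binary stochastic block model \cite{HLL}, each of $n$ vertices joins the first cluster with probability $\rho$ and the second with probability $\bar\rho=1-\rho$. Edges appear with probability $a/n$ in the first cluster, $c/n$ in the second, and $b/n$ otherwise. When the degrees are bounded, every estimator errs on a positive fraction of the vertices. We ask what the smallest such fraction is, and whether a fast algorithm reaches it. The known answers fall into two groups.
\begin{itemize}
\item \emph{Symmetric clusters, bounded degree.} Let $\rho=1/2$ and $a=c$. Recovery better than chance is possible exactly when $(a-b)^2>2(a+b)$ \cite{DKMZ,MNS15,Mas,MNS18}. Mossel, Neeman and Sly \cite{MNS16} showed that belief propagation (BP), started from the output of a global algorithm, is optimal if the signal is strong enough. The range was enlarged in \cite{ACGP}, and Yu and Polyanskiy \cite{YP} removed the restriction. A robust algorithm with the same accuracy and nearly linear running time appears in \cite{HHMRS}.
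\item \emph{Asymmetric clusters, diverging degree.} Mossel and Xu \cite{MX} studied the regime
\begin{equation}\label{eq:gauss}
a=b+\mu\sqrt b,\qquad c=b+\nu\sqrt b,\qquad b\to\infty,\qquad b=n^{o(1)},
\end{equation}
where the BP messages become Gaussian and their evolution is a scalar recursion. For $\rho=1/2$ and $\mu\ne\nu$ they proved that this recursion has a unique fixed point, so that local BP is optimal. They conjectured uniqueness for $\mu=\nu$ and $\rho\neq1/2$ as well. Unbalanced clusters with equal, diverging expected degrees are treated in \cite{CLM,LM,SM}.
\end{itemize}

This paper concerns asymmetric clusters at bounded degree. Our main result is that the optimality theorem of \cite{MX} holds without the limit \eqref{eq:gauss}. If $\rho=1/2$, $a\ne c$, and either $ac\ge b^2/7$ or $b\ge43$, then local BP attains the minimum expected misclassified fraction, and its excess error decays exponentially in the number of iterations. In particular, all balanced assortative models ($ac\ge b^2$) with $a\neq c$ are covered. The balanced models that we leave open form a bounded set of strongly disassortative parameters.

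For unbalanced clusters we obtain the same conclusion in assortative models whose larger cluster is also the denser one, in all models with $a=c$, and under an explicit inequality between two signal-to-noise ratios. The Gaussian form of this inequality implies the conjecture of \cite{MX}.

Following \cite{MNS16,MX}, we bound the optimal error above and below by the errors of two inference problems on a tree. The difficulty is to show that the bounds meet. At bounded degree the recursion acts on probability distributions, so the scalar concavity argument of \cite{MX} is unavailable. The degradation argument of \cite{YP} uses a symmetric channel on each edge and a tree that is independent of the labels, and both properties fail when $a\neq c$. We show instead that the recursion is eventually a contraction in a Hilbert space, in which all the asymmetry of the model appears as phase factors.

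\paragraph*{Related Work}
Local algorithms with side information were studied in \cite{KMS,MXside}, and the conjectures made there for two symmetric clusters were settled in \cite{YP}. Results for more clusters, under assumptions on the signal strength, appear in \cite{CS,GP}. Degree-correlated models were analyzed by the cavity method in \cite{ZMN}, and \cite{Mon} shows that local algorithms can be suboptimal when one cluster is very small.

Several of our tools are known. The Hellinger transform is classical \cite{LeCam}, and our Hilbert space is a weighted Bergman space in other coordinates. Linear estimators have long been used for lower bounds on tree reconstruction \cite{EKPS}. One of our two contraction estimates is an asymmetric analogue of the Bhattacharyya estimate of \cite{ACGP}.

\section{Model and Main Results}
The labels $\sigma_1,\dots,\sigma_n\in\{\pm\}$ are independent with $\PP\{\sigma_i=+\}=\rho$. Given the labels, the graph $G$ contains each edge $ij$ independently with probability $K(\sigma_i,\sigma_j)/n$, where $K(+,+)=a$, $K(-,-)=c$ and $K(+,-)=K(-,+)=b$. Except where \eqref{eq:gauss} is invoked, $\rho\in(0,1)$ and $a,b,c>0$ are known constants that do not depend on $n$.

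\begin{definition}
The expected misclassified fraction of an estimator $\widehat\sigma=\widehat\sigma(G)$ is
$p_G(\widehat\sigma)=\frac1n\sum_i\PP\{\widehat\sigma_i\ne\sigma_i\}$. Its minimum over all estimators is $p_G^*$.
\end{definition}

\subsection{Local Belief Propagation Algorithm}
We use the algorithm of \cite{MX} without change. Put
\[
d_+=\rho a+\bar\rho b,\qquad d_-=\rho b+\bar\rho c,\qquad \varphi=\frac12\log\frac{\rho}{\bar\rho},\qquad
F(x)=\frac12\log\frac{\rho a e^{2x}+\bar\rho b}{\rho b e^{2x}+\bar\rho c},
\]
and let $\partial i$ be the set of neighbors of $i$. Starting from $R^0_{i\to j}=0$, compute
\begin{equation}\label{eq:BP}
R^{t}_{i\to j}=\frac{d_--d_+}{2}+\sum_{l\in\partial i\setminus\{j\}}F(R^{t-1}_{l\to i}).
\end{equation}
The belief $R_i^t$ is given by the same formula with the sum over all of $\partial i$. The estimator $\BP$ assigns $+$ to $i$ exactly when $R^t_i\ge-\varphi$. Its expected running time is $O(tn)$.

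\subsection{Main Results}
Call a pair of real random variables $(Z_+,Z_-)$ \emph{consistent} if $\PP\{Z_-\in\dd z\}=e^{-2z}\PP\{Z_+\in\dd z\}$. The fixed point equation of density evolution is
\begin{equation}\label{eq:DE}
Z_\pm\overset{d}{=}\frac{d_--d_+}{2}+\sum_{i=1}^{\Pois(\rho K(\pm,+))}F(Z_{+,i})+\sum_{i=1}^{\Pois(\bar\rho K(\pm,-))}F(Z_{-,i}),
\end{equation}
where the $Z_{\pm,i}$ are copies of $Z_\pm$ and all variables on the right are independent.

\begin{theorem}\label{thm:main}
Assume $\rho=1/2$, $a\ne c$, and either $ac\ge b^2/7$ or $b\ge43$. Then \eqref{eq:DE} has exactly one consistent solution in law, and
\[
\lim_{n\to\infty}p_G^*=p^\star:=\rho\,\PP\{Z_+<-\varphi\}+\bar\rho\,\PP\{Z_-\ge-\varphi\}.
\]
Moreover, there are $C,\epsilon_0>0$, depending only on $\rho,a,b,c$, such that for all $t\ge1$,
\[
0\le\lim_{n\to\infty}p_G(\BP)-p^\star\le Ce^{-\epsilon_0t}.
\]
\end{theorem}

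For general cluster sizes, define
\begin{equation}\label{eq:snr}
\Delta(x)=\frac{(x-b)^2}{x+b},\qquad \gamma=\frac{\rho\Delta(a)+\bar\rho\Delta(c)}{2},\qquad \lambda=\sqrt{\rho\bar\rho}\,\Delta(\sqrt{ac}).
\end{equation}
In the symmetric model both $\gamma$ and $\lambda$ equal the Kesten--Stigum ratio $(a-b)^2/(2(a+b))$.

\begin{theorem}\label{thm:unbalanced}
Assume that $\rho\ne1/2$ or $a\ne c$. All conclusions of Theorem~\ref{thm:main} hold in each of the following cases:
\begin{enumerate}
\item[(a)] $ac\ge b^2$ and $(2\rho-1)(a-c)\ge0$;
\item[(b)] $a=c$;
\item[(c)] $\gamma>\lambda$ and $b/7\le\sqrt{ac}\le7b$.
\end{enumerate}
\end{theorem}

Some condition is needed. If $d_+=d_-$, then $Z_\pm=0$ solves \eqref{eq:DE} and local BP never leaves this solution, while a second solution exists above the Kesten--Stigum threshold.

In the regime \eqref{eq:gauss}, let $\underline v$ and $\overline v$ be the smallest and largest solutions $v\ge0$ of
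\begin{equation}\label{eq:scalar}
v=\frac{\rho\mu^2+\bar\rho\nu^2}{4}-\frac{\rho(\mu+\nu)^2}{8}\,\E\big[1-\tanh(v+\sqrt vZ+\varphi)\big],\qquad Z\sim\mathcal N(0,1).
\end{equation}
Put $\mathcal E(v)=\rho Q(\frac{v+\varphi}{\sqrt v})+\bar\rho Q(\frac{v-\varphi}{\sqrt v})$, where $Q(x)=\PP\{Z>x\}$. By \cite[Theorem 2.2]{MX}, $\lim_t\lim_np_G(\BP)=\mathcal E(\underline v)$ and $\liminf_np^*_G\ge\mathcal E(\overline v)$. The limiting form of $\gamma>\lambda$ closes this gap.

\begin{theorem}\label{thm:gauss}
If $2(\rho\mu^2+\bar\rho\nu^2)>\sqrt{\rho\bar\rho}\,(\mu+\nu)^2$, then $\underline v=\overline v$. Hence, in the regime \eqref{eq:gauss}, $\lim_np_G^*=\lim_t\lim_np_G(\BP)=\mathcal E(\overline v)$.
\end{theorem}

For $\rho=1/2$ the hypothesis is $\mu\ne\nu$, as in \cite{MX}. For $\mu=\nu\ne0$ it is $\rho\ne1/2$, which proves \cite[Conjecture 2.4]{MX}; the case $\mu=\nu=0$ is trivial.

\subsection{Proof Ideas}
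\begin{itemize}
\item A step of density evolution consists of an affine map, which moves information across an edge, and an exponential map, which merges a Poisson number of children. In a suitable Hilbert space, the first acts on differences as a symmetric edge between two unitary shifts, and the second acts as a Fourier multiplier. After discarding all phases we are left with a self-adjoint operator. Two test functions bound its norm.
\item We then show that one of the two bounds is below $1$ at the fixed point reached by local BP. To do so we integrate the fixed point equation against two positive measures on the frequency axis, for which discarding phases again gives a valid inequality. The first measure suffices unless the edges are nearly noiseless. The second handles that case.
\end{itemize}

\subsection{Open Problems}
For $\rho=1/2$ and $a\ne c$, our proofs leave out only the bounded set where $ac<b^2/7$, $2<b<43$ and $\gamma<6$. There $\lambda$ can exceed $\gamma$, and discarding the phases loses too much. We expect Theorem~\ref{thm:main} to hold on this set too, but we have no proof. We also do not determine the full uniqueness region for unbalanced clusters.

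\subsection{Notation and Organization of the Paper}
Throughout, we write $\bar d=(d_++d_-)/2$ and
\[
g=\sqrt{ac},\quad h=\frac14\log\frac ac,\quad\theta=\frac{g-b}{g+b},\quad\eta=\frac1{\theta^2}-1=\frac{4gb}{(g-b)^2},\quad
\lambda_0=\frac{\sqrt{\rho\bar\rho}\,(ac-b^2)^2}{((a+b)(c+b))^{3/2}}.
\]
The symbols $h,\theta,\lambda$ have other meanings in \cite{MX}. Since $(a+b)(c+b)\ge(g+b)^2$, we have $\lambda_0\le\lambda$. We use three probability measures on $\mathbb R$:
\[
\omega_1(\dd\xi)=\frac{\dd\xi}{2\cosh(\pi\xi/2)},\qquad\omega_3(\dd\xi)=\frac{1+\xi^2}{2}\,\omega_1(\dd\xi),
\]
and the law $\omega_*$ of the average of two independent samples from $\omega_1$. Their characteristic functions are $\sech z$, $\frac12(\sech z-\sech''z)=\sech^3z$, and $\sech^2(z/2)$, respectively.

Section~\ref{sec:tree} reduces the problem to trees. Section~\ref{sec:DE} states the lemmas on density evolution and derives the theorems from them. All lemmas are proved in Appendix~\ref{app}.

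\section{Inference Problems on the Galton--Watson Tree}\label{sec:tree}
\begin{definition}
Let $(T,\tau)$ be the following labeled tree. The root $u$ has label $+$ with probability $\rho$. A vertex with label $x$ has, independently, $\Pois(\rho K(x,+))$ children labeled $+$ and $\Pois(\bar\rho K(x,-))$ children labeled $-$. Let $T^t$ be the unlabeled tree up to depth $t$, and let $\partial T^t$ be its set of vertices at depth $t$.
\end{definition}

Consider the posterior means
\[
Y_t=\E[\tau_u\mid T^t],\qquad Y_\infty=\E[\tau_u\mid T],\qquad Y_t'=\E[\tau_u\mid T^t,\tau_{\partial T^t}].
\]
The corresponding minimum error probabilities are $q_t^*=\frac12(1-\E|Y_t|)$, $q^*_\infty=\frac12(1-\E|Y_\infty|)$ and $p_t^*=\frac12(1-\E|Y'_t|)$. Given $(T^t,\tau_{\partial T^t})$, the rest of the tree is independent of $\tau_u$. Hence $p_t^*\le q^*_\infty\le q_t^*$.

These problems obey one recursion. A \emph{channel} is a pair $P=(P_+,P_-)$ of probability measures on a common space. Define
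\[
\hP_+=\rho aP_++\bar\rho bP_-,\qquad\hP_-=\rho bP_++\bar\rho cP_-,
\]
and let $\T P$ be the channel whose output on input $\pm$ is a Poisson point process of intensity $\hP_\pm$. Then $\T^tP$ is the channel from $\tau_u$ to the tree $T^t$ together with independent observations, through $P$, of the labels on $\partial T^t$. The uninformative channel $P^0$ gives $Y_t$, and the noiseless channel gives $Y'_t$.

The channel $P^\infty$ from $\tau_u$ to $T$ satisfies $\T P^\infty=P^\infty$, once a tree is identified with the collection of subtrees of the root's children. By the formula for Poisson likelihoods, $\T$ acts on the conditional laws of $\frac12\log(\dd P_+/\dd P_-)$ by the right side of \eqref{eq:DE}. As $F$ is bounded, $P^\infty$ yields a consistent solution of \eqref{eq:DE}. For this solution, $p^\star=q_\infty^*$.

\subsection{Connection between the Graph and the Tree}
The next lemma is the constant-degree form of the reduction in \cite[Section 3.1]{MX}.

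\begin{lemma}\label{lem:graph}
For each $t\ge1$, $\lim_np_G(\BP)=q_t^*$ and $\liminf_np_G^*\ge p_t^*$.
\end{lemma}

\section{Density Evolution at Bounded Degree}\label{sec:DE}
For any pair $P$ of finite measures, define the Hellinger transform $H_P$ and the function $r_P$ by
\[
H_P(\xi)=\int(\dd P_+)^{\frac{1+i\xi}2}(\dd P_-)^{\frac{1-i\xi}2},\qquad
r_P(z)=\int\frac{2\,\dd P_+\dd P_-}{e^z\dd P_++e^{-z}\dd P_-}=\int e^{iz\xi}H_P(\xi)\,\omega_1(\dd\xi).
\]
The integrands are zero where either density vanishes. The last equality holds because the integrand of $r_P$ is $\sqrt{\dd P_+\dd P_-}\,\sech(z+\frac12\log\frac{\dd P_+}{\dd P_-})$. If $P$ is a channel and its input has mean $\tanh z$, then Bayes' rule gives the minimum mean square error as
\begin{equation}\label{eq:mmse}
\mathrm{mmse}=r_P(z)\sech z.
\end{equation}

For a channel $P$, let $m_P$ be the image of the measure $(\hP_++\hP_-)/2$ under
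\[
y=\frac{|\dd\hP_+-\dd\hP_-|}{\dd\hP_++\dd\hP_-}\in[0,1).
\]
Its total mass is $\bar d$. We abbreviate $s=\sqrt{1-y^2}$ and $\psi_y(\xi)=1-s\cos(\xi\atanh y)$, and set
\[
\Psi_P(\xi)=\int\psi_y(\xi)\,\dd m_P,\qquad\ell_P=\int(1-s)\,\dd m_P,\qquad J_P(w)=\int\frac{y^2}{1+ws^2}\,\dd m_P\quad(w\ge0).
\]
Note that $\ell_P\le\Psi_P\le2\bar d$. Finally, for $z'\in\mathbb R$ and $|q|\le1$, define operators on functions by
\[
(S_{z'}f)(z)=f(z+z'),\qquad(D_qf)(z)=\Big(\frac{1-x^2}{1-q^2x^2}\Big)^{3/2}f(\atanh(qx)),\quad x=\tanh z.
\]
The first lemma describes one step of density evolution exactly.

\begin{lemma}\label{lem:step}
There is a function $r_0$, depending only on $\rho,a,b,c$, such that for every channel $P$,
\begin{align}
r_{\hP}&=r_0+\lambda\,S_hD_\theta S_{h+\varphi}\,r_P,\label{eq:edge}\\
H_{\T P}(\xi)&=\exp\Big(H_{\hP}(\xi)-\tfrac{1+i\xi}2d_+-\tfrac{1-i\xi}2d_-\Big),\qquad|H_{\T P}|=e^{-\Psi_P},\label{eq:vertex}\\
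J_P(0)&=\gamma-\lambda_0\,r_P\Big(\varphi+\tfrac12\log\tfrac{a+b}{c+b}\Big).\label{eq:J}
\end{align}
\end{lemma}

The modulus $e^{-\Psi_P}$ is itself the Hellinger transform of a symmetric channel. A linear estimator for that channel gives the following bound.

\begin{lemma}\label{lem:linear}
The function $e^{-\Psi_P}$ is the Fourier transform of a finite positive measure, and
\[
\int e^{iz\xi}e^{-\Psi_P(\xi)}\,\omega_1(\dd\xi)\le\frac{\sech z}{1+J_P(\sinh^2z)}\qquad\text{for all }z\in\mathbb R.
\]
\end{lemma}

Define the contraction coefficient
\begin{equation}\label{eq:kappa}
\kappa(P)=\min\Big\{\lambda e^{-\ell_P},\ \max_{0\le w\le1/\eta}\frac{\lambda(1-\eta w)}{1+J_P(w)}\Big\},
\end{equation}
with $\kappa(P)=0$ if $\lambda=0$. It is enough to control it at the single channel $P^\infty$.

\begin{lemma}\label{lem:contract}
If $\kappa(P^\infty)<1$, then there are $C_1<\infty$ and $\kappa_1\in(0,1)$ such that
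\[
\sup_z|r_{\T^tP}(z)-r_{\T^tP'}(z)|\le C_1\kappa_1^t\qquad\text{for all channels $P,P'$ and all $t\ge0$.}
\]
\end{lemma}

From now on, $m,\Psi,\ell$ and $J(w)$ without subscripts refer to $P^\infty$, and $J=J(0)$. Since $y^2/2\le1-s\le y^2$, we have $J/2\le\ell\le J$. When $J>0$, we put
\[
\alpha=2(1-\ell/J)\in[0,1].
\]
The next two lemmas come from integrating the fixed point equation against $\omega_1$ and $\omega_*$.

\begin{lemma}\label{lem:first}
If $\gamma>\lambda_0$, then $J>\max\{0,\gamma-1\}$.
\end{lemma}

\begin{lemma}\label{lem:second}
Assume either $a=c\ne b$, or $a\ge c>b$ and $\rho\ge1/2$. Let $\vartheta=|c-b|/(c+b)$ and $\eta'=\vartheta^{-2}-1$. If $J>0$, then
\[
1+\frac43\eta'(1-\alpha)\ge\frac{\lambda\vartheta}{|\theta|}\cdot\frac{2\sinh^2h+1-e^{-J}}{J}.
\]
\end{lemma}

The last lemma records what a failure of contraction would force.

\begin{lemma}\label{lem:fail}
Assume $\gamma>\lambda$ and $\kappa(P^\infty)\ge1$. Put $k=\lambda-1$ and $L=\log\lambda$. Then
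\begin{equation}\label{eq:chain}
0<L<k<J\le\frac{L}{1-\alpha/2}\le2L,\qquad\lambda<4.
\end{equation}
Moreover, with $\eta_0=\alpha k^2/(\lambda J)$ and $\delta=\sqrt{1-k/J}$,
\begin{equation}\label{eq:eta}
0<(1+\delta)^2\eta\le\eta_0\le k/\lambda<3/4.
\end{equation}
\end{lemma}

We will also use the identity
\begin{equation}\label{eq:Delta}
\Delta(a)+\Delta(c)-2\Delta(g)=(a+c-2g)\Big[1+\frac{4b^2(g-b)}{(g+b)(a+b)(c+b)}\Big],
\end{equation}
which follows from $\Delta(x)=x-3b+4b^2/(x+b)$.

\begin{proof}[Proof of Theorem~\ref{thm:unbalanced}]
\emph{Step 1: it suffices to show $\kappa(P^\infty)<1$.} Assume this inequality. Let $Y_t^P$ be the posterior mean of $\tau_u$ given the output of $\T^tP$. This output includes $T^t$, so \eqref{eq:mmse} and Lemma~\ref{lem:contract} give
\[
\E(Y_t^P-Y_t)^2=\big(r_{\T^tP^0}(\varphi)-r_{\T^tP}(\varphi)\big)\sech\varphi\le C_1\kappa_1^t .
\]
Taking $P$ noiseless gives $q_t^*-p_t^*\le\frac12(C_1\kappa_1^t)^{1/2}$. By Lemma~\ref{lem:graph}, every limit point of $p_G^*$ lies in $[p_t^*,q_t^*]$, and so does $q_\infty^*$. This proves both claims about the error.

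For uniqueness, let $P$ be the pair of laws of a consistent solution of \eqref{eq:DE}. Then the law of $Y_t^P$ does not depend on $t$. Since $Y_t\to Y_\infty$ by martingale convergence, this law is that of $Y_\infty$. The law of the posterior mean determines the conditional laws of the log likelihood ratio, so the solution is unique.

In the remaining steps we suppose that $\kappa(P^\infty)\ge1$ and derive a contradiction. In particular $\lambda\ge1$, so $g\ne b$. In case (c) we have $\eta=4gb/(g-b)^2\ge7/9$, which contradicts \eqref{eq:eta}. It remains to treat (a) and (b).

\emph{Step 2: $\gamma>\lambda$.} In case (a), exchange the clusters if needed so that $a\ge c$ and $\rho\ge1/2$. Then $h\geq 0$, and
\[
\Delta(a)-\Delta(c)=(a-c)\Big(1-\frac{4b^2}{(a+b)(c+b)}\Big)\ge0 .
\]
Using \eqref{eq:Delta}, $a+c=2g\cosh2h$ and $\Delta(g)\le g$, we obtain
\[
\gamma\ge\frac{\Delta(a)+\Delta(c)}4\ge\frac{\Delta(g)+g(\cosh2h-1)}2\ge\frac{\Delta(g)}2\cosh2h=\frac{\lambda\cosh2h}{2\sqrt{\rho\bar\rho}}.
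\]
In case (b), $h=0$ and the two ends of this chain are equal. In both cases, therefore, $\gamma>\lambda$ and $\gamma-\lambda\ge2\lambda\sinh^2h$. Lemmas~\ref{lem:first} and~\ref{lem:fail} now apply, and give
\begin{equation}\label{eq:h}
1>\delta^2=\frac{J-k}{J}\ge\frac{\gamma-\lambda}{2\log\lambda}\ge e\sinh^2h .
\end{equation}

\emph{Step 3: Lemma~\ref{lem:second} applies, and $\eta'\le\eta_0$.} Let $\beta=\frac12|\log(g/b)|$, so that $|\theta|=\tanh\beta$ and $\eta=\sinh^{-2}\beta$. Define $\beta_0>0$ by $\eta_0=\sinh^{-2}\beta_0$. By \eqref{eq:eta}, \eqref{eq:h} and $\cosh h\le1+\frac12\sinh^2h$,
\[
\frac{\sinh(\beta_0+h)}{\sinh\beta_0}=\cosh h+\sqrt{1+\eta_0}\,\sinh h\le1+\Big(\frac1{2e}+\frac{\sqrt7}{2\sqrt e}\Big)\delta\le1+\delta\le\frac{\sinh\beta}{\sinh\beta_0}.
\]
Here the constant in parentheses is less than $0.99$. Hence $\beta-h\ge\beta_0>0$. In case (a), $\beta-h=\frac12\log(c/b)$, so $c>b$. Thus in both cases Lemma~\ref{lem:second} applies, with $\vartheta=\tanh(\beta-h)$ and $\eta'=\sinh^{-2}(\beta-h)\le\eta_0$.

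\emph{Step 4: the contradiction.} We have $\eta'\le k/(1+k)\le\sqrt k/2\le\sqrt{J/3}$. The inequality of arithmetic and geometric means then gives
\[
\frac{|\theta|}{\vartheta}=1+\frac{\sinh h}{\cosh\beta\,\sinh(\beta-h)}\le1+\eta'\sinh h\le1+\frac{J^2}{24}+\frac{2\sinh^2h}{J}.
\]
Also $(1-e^{-J})/J>e^{-J/2}(1+J^2/24)$. So the right side in Lemma~\ref{lem:second} is strictly larger than $\lambda e^{-J/2}\ge1+L-J/2$, and therefore
\begin{equation}\label{eq:contra}
\tfrac43\eta_0(1-\alpha)>L-J/2 .
\end{equation}
On the other hand, $x(2L-x)$ decreases on $[L,2L]$. By \eqref{eq:chain}, $J(2L-J)\ge L^2(1-\alpha)/(1-\alpha/2)^2$. Consequently
\[
\frac43\eta_0(1-\alpha)=\frac{4\alpha(1-\alpha)k^2}{3\lambda J}\le\frac83\,\alpha\Big(1-\frac\alpha2\Big)^2\cdot\frac{k^2}{\lambda L^2}\cdot\Big(L-\frac J2\Big).
\]
Now $\alpha(1-\alpha/2)^2\le8/27$ on $[0,1]$. The ratio $k^2/(\lambda L^2)=(\sinh(L/2)/(L/2))^2$ increases with $\lambda$ and is less than $1.18$ at $\lambda=4$. Since $\frac{64}{81}\cdot1.18<1$ and $L-J/2\ge0$, this contradicts \eqref{eq:contra}.
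\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $g\ge b$, apply Theorem~\ref{thm:unbalanced}(a). If $b/\sqrt7\le g<b$, then $g>3b/8$, so
\[
4b^2(b-g)<\tfrac52b^3<(g+b)^3\le(g+b)(a+b)(c+b).
\]
The right side of \eqref{eq:Delta} is then positive. Hence $\gamma>\lambda$, and Theorem~\ref{thm:unbalanced}(c) applies.

Finally let $g<b/\sqrt7$ and $b\ge43$, and assume $c<a$ without loss of generality. The function $\Delta$ decreases on $(0,b]$. If $c\le b/7$, then $\gamma\ge\Delta(b/7)/4=9b/56$. Otherwise $a<a':=b^2/(7c)<b$, and \eqref{eq:Delta} applied to the pair $(a',c)$ gives
\[
\gamma\ge\tfrac14(\Delta(a')+\Delta(c))\ge\tfrac12\Delta(b/\sqrt7)>0.14\,b.
\]
In either case $\gamma\ge6$. Moreover $\lambda=\Delta(g)/2\le\Delta(c)/2\le2\gamma$.

Let $\varrho=\sqrt{d_+d_-}/\bar d$, which is less than $1$ because $a\ne c$. For the uninformative channel, $r_{P^0}=\sech$, and \eqref{eq:J} reads $\bar d(1-\varrho^2)=\gamma-\lambda_0\varrho$. Since $|ac-b^2|\le(a+b)(c+b)$, we have $\lambda_0\le\sqrt{d_+d_-}\le\bar d$. Thus $\gamma-\lambda_0=(1-\varrho)(\bar d(1+\varrho)-\lambda_0)>0$. By Lemma~\ref{lem:first},
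\[
\kappa(P^\infty)\le\lambda e^{-J/2}\le2\gamma e^{-(\gamma-1)/2}\le12e^{-5/2}<1 .
\]
Step 1 of the previous proof, which holds for all parameters, completes the argument.
\end{proof}

\subsection{Diverging Degree Case}
In the Gaussian limit the same ideas reduce to a short computation.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
In this proof, put $\gamma=(\rho\mu^2+\bar\rho\nu^2)/4$ and $\lambda=\sqrt{\rho\bar\rho}\,(\mu+\nu)^2/8$. These are the limits of \eqref{eq:snr}, and the hypothesis is $\gamma>\lambda$. A Gaussian change of measure gives
\[
\E[1-\tanh(v+\sqrt vZ+\varphi)]=e^{-\varphi-v/2}\,\E\sech(\sqrt vZ+\varphi).
\]
Hence \eqref{eq:scalar} is the equation $v=f(v)$ with
\[
f(v)=\gamma-\lambda\int\cos(\varphi\xi)\,e^{-v(1+\xi^2)/2}\,\omega_1(\dd\xi).
\]
Let $M(v)=\int e^{-v(1+\xi^2)/2}\dd\omega_1=1-\E\tanh(v+\sqrt vZ)$. This is the minimum mean square error for a uniform sign $X$ given $\sqrt vX+Z$, so the best linear estimator shows $M(v)\le1/(1+v)$. Every fixed point therefore satisfies $v\ge\gamma-\lambda/(1+v)$, that is, $v(1+v-\gamma)\ge\gamma-\lambda>0$. So all fixed points lie in the interval $\{v>0:1+v>\lambda\}$.

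The function $(1+\xi^2)/2$ has mean $1$ under $\omega_1$ and increases in $|\xi|$, while $e^{-v(1+\xi^2)/2}$ decreases in $|\xi|$. By Chebyshev's association inequality, $|f'(v)|\le\lambda M(v)<1$ on this interval. Thus there is at most one fixed point.
\end{proof}

\appendix
\section{Additional Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:graph}}
We follow \cite{MX}. For fixed $t$, the labeled ball of radius $t$ around a given vertex $u$ of $G$ converges in total variation to $(T^t,\tau_{T^t})$. This is the standard branching process approximation \cite{BJR,MNS15}. Write $\rho_+=\rho$ and $\rho_-=\bar\rho$. Given $T^t$, the law of its labels is proportional to
\begin{equation}\label{eq:treelaw}
\prod_{i\in T^t}\rho_{\tau_i}\prod_{ij\in E(T^t)}K(\tau_i,\tau_j)\prod_{i\in T^{t-1}}e^{-d_{\tau_i}}.
\end{equation}
Summing out the labels from depth $t$ upwards gives \eqref{eq:BP}. Thus $\BP$ is the maximum a posteriori rule on $T^t$, which proves the first claim.

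For the second, let $A$ be the set of vertices within distance $t-1$ of $u$, and reveal all labels outside $A$. This cannot increase the optimal error. With probability tending to $1$, the ball of radius $t$ is a tree with at most $\log n$ vertices, and the number of $+$ labels outside $A$ is within $n^{2/3}$ of $\rho n$. On this event, the non-edges that meet $A$ contribute the factor $(1+o(1))\prod_{i\in A}e^{-d_{\sigma_i}}$ to the likelihood, uniformly in $\sigma_A$. The posterior of $\sigma_A$ therefore agrees, up to a factor $1+o(1)$, with \eqref{eq:treelaw} conditioned on the labels at depth $t$. The resulting error probability tends to $p_t^*$.\qed

\subsection{Proof of Lemma~\ref{lem:step}}
Put $A_+=ae^z+be^{-z}$ and $A_-=be^z+ce^{-z}$. Then $(aA_--bA_+)(cA_+-bA_-)=(ac-b^2)^2$. Clearing denominators and comparing coefficients gives
\[
\frac{(ap+bq)(bp+cq)}{A_+p+A_-q}=\frac{ab}{A_+}p+\frac{bc}{A_-}q+\frac{(ac-b^2)^2}{A_+A_-}\cdot\frac{pq}{A_+p+A_-q}.
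\]
Take $p=\rho\,\dd P_+$ and $q=\bar\rho\,\dd P_-$, multiply by $2$ and integrate. We get
\begin{equation}\label{eq:edge2}
r_{\hP}(z)=r_0(z)+\frac{\sqrt{\rho\bar\rho}\,(ac-b^2)^2}{(A_+A_-)^{3/2}}\,r_P\Big(\varphi+\frac12\log\frac{A_+}{A_-}\Big),\qquad r_0(z)=\frac{2\rho ab}{A_+}+\frac{2\bar\rho bc}{A_-}.
\end{equation}
Since $a=ge^{2h}$ and $c=ge^{-2h}$, we have
\[
A_\pm=e^{\pm h}(g+b)\cosh(z+h)\,\big(1\pm\theta\tanh(z+h)\big).
\]
Substituting this into \eqref{eq:edge2} gives \eqref{eq:edge}. Next, $r_{\hP}(0)=\int(1-y^2)\,\dd m_P=\bar d-J_P(0)$ and $r_0(0)=\bar d-\gamma$. So \eqref{eq:edge2} at $z=0$ is \eqref{eq:J}.

A Poisson process of finite intensity $\Lambda$ gives weight $e^{-|\Lambda|}\Lambda^{\otimes j}/j!$ to configurations of $j$ points, where $|\Lambda|$ is the total mass. Summing over $j$, the Hellinger transform of two such processes with intensities $\Lambda_\pm$ is
\begin{equation}\label{eq:poisson}
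\exp\big(H_\Lambda(\xi)-\tfrac{1+i\xi}2|\Lambda_+|-\tfrac{1-i\xi}2|\Lambda_-|\big).
\end{equation}
This is the first part of \eqref{eq:vertex}. The second follows from $\operatorname{Re}H_{\hP}(\xi)=\int s\cos(\xi\atanh y)\,\dd m_P=\bar d-\Psi_P(\xi)$.\qed

\subsection{Proof of Lemma~\ref{lem:linear}}
Let $\widetilde m$ be the symmetric measure on $(-1,1)$ whose image under $y\mapsto|y|$ is $m_P$. Let $W$ be the channel that maps $X=\pm1$ to a Poisson process $\{y_j\}$ of intensity $(1+Xy)\,\widetilde m(\dd y)$. By \eqref{eq:poisson}, $H_W=e^{-\Psi_P}$. By definition, a Hellinger transform is the Fourier transform of a finite positive measure. This proves the first claim and identifies the integral in the lemma as $r_W(z)$.

Give $X$ the mean $x=\tanh z$, and put
\[
U=\sum_j\frac{y_j}{1+xy_j},\qquad I=\int\frac{y^2}{1+xy}\,\dd\widetilde m=\int\frac{y^2}{1-x^2y^2}\,\dd m_P .
\]
Then $\E[U\mid X]=\text{const}+IX$ and $\E\operatorname{var}(U\mid X)=I$. The best affine estimator of $X$ from $U$ thus has mean square error $(1-x^2)/(1+(1-x^2)I)$. Finally, $1-x^2=\sech^2z$ and $(1-x^2)I=J_P(\sinh^2z)$. Comparison with \eqref{eq:mmse} proves the bound.\qed

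\subsection{Proof of Lemma~\ref{lem:contract}}
If $\lambda=0$, then by Lemma~\ref{lem:step} neither $r_{\hP}$ nor $r_{\T P}$ depends on $P$, and the claim is immediate. Assume $\lambda>0$.

\emph{Step 1: the Hilbert space.} Let $\cH$ consist of the functions $f(z)=\int e^{iz\xi}\tilde f(\xi)\,\omega_3(\dd\xi)$ with $\tilde f\in L^2(\omega_3)$, normed by $\|f\|=\|\tilde f\|_{L^2(\omega_3)}$. Then $\sup|f|\le\|f\|$, and $f(z)=\langle f,k_z\rangle$ for the reproducing kernel $k_z(z')=\sech^3(z'-z)$. A bounded function of $\xi$ acts on $\cH$ as a multiplier of $\tilde f$. In particular, $S_{z'}$ is the unitary multiplier $e^{iz'\xi}$. Every $r_P$ lies in $\cH$, with $\tilde r_P=2H_P/(1+\xi^2)$. If $P$ is a channel, then $\|r_P\|\le2$.

By the binomial series,
\[
\sech^3(z-z')=\frac{\sech^3z\,\sech^3z'}{(1-\tanh z\tanh z')^3}=\sum_{j\ge0}e_j(z)e_j(z'),\qquad e_j(z)=\binom{j+2}2^{1/2}\sech^3z\,\tanh^jz .
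\]
A sum $\sum c_je_j$ with square-summable coefficients determines those coefficients, being $\sech^3z$ times a power series in $\tanh z$. With the norm $(\sum|c_j|^2)^{1/2}$, these sums form a Hilbert space with the same reproducing kernel as $\cH$. A reproducing kernel determines its Hilbert space \cite{Aro}, so $(e_j)$ is an orthonormal basis of $\cH$.

Direct substitution shows that $D_qe_j=q^je_j$. Hence $B=D_{\sqrt{|\theta|}}$ is a positive self-adjoint contraction on $\cH$. Moreover $B^2=D_{|\theta|}$, and $D_\theta=BUB$ with the unitary $U=D_{\operatorname{sign}\theta}$.

\emph{Step 2: the symmetrized operator.} Let $V$ be the multiplier $e^{-\Psi_P}$. We claim that
\begin{equation}\label{eq:norm}
\lambda\|BVB\|\le\kappa(P).
\end{equation}
The bound by $\lambda e^{-\ell_P}$ follows from $\Psi_P\ge\ell_P$. Let $\kappa'$ be the second entry of the minimum in \eqref{eq:kappa}.

By Lemma~\ref{lem:linear}, $V$ is convolution with a positive measure. So both $V$ and $B^2$ preserve pointwise inequalities. Given $z$, put $x=\tanh z$ and $w=\theta^2x^2/(1-\theta^2x^2)\in[0,1/\eta]$. Then $w=\sinh^2\atanh(|\theta|x)$ and $(1-x^2)/(1-\theta^2x^2)=1-\eta w$. Lemma~\ref{lem:linear} gives
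\[
\lambda(B^2V\sech)(z)\le\lambda(1-\eta w)^{3/2}\frac{\sqrt{1-\theta^2x^2}}{1+J_P(w)}=\frac{\lambda(1-\eta w)}{1+J_P(w)}\sech z\le\kappa'\sech z .
\]
The operator $A=\lambda V^{1/2}B^2V^{1/2}$ is positive and self-adjoint, and $\|A\|=\lambda\|BVB\|$. For each $z$ there is $C_z$ with $0\le k_z\le C_z\sech$. Hence, for all $j\ge0$,
\[
\langle A^jV^{1/2}k_z,V^{1/2}k_z\rangle=\big(V(\lambda B^2V)^jk_z\big)(z)\le C_z(\kappa')^j .
\]
The spectral measure of $A$ at the vector $V^{1/2}k_z$ is therefore supported in $[0,\kappa']$. These vectors span a dense subspace, because the $k_z$ do and $V$ is invertible. Thus $\|A\|\le\kappa'$, which proves \eqref{eq:norm}.

\emph{Step 3: one iteration.} For channels $P,P'$, let $\mathsf d(P,P')=\|BS_{h+\varphi}(r_P-r_{P'})\|$, which is at most $4$. Let $\Gamma$ and $\Gamma'$ be the exponents in \eqref{eq:vertex} for $P$ and $P'$, and put $M=\int_0^1e^{x\Gamma+(1-x)\Gamma'}\dd x$. Then
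\[
H_{\T P}-H_{\T P'}=M\,(H_{\hP}-H_{\hP'}),\qquad|M|\le\tfrac12\big(e^{-\Psi_P}+e^{-\Psi_{P'}}\big)\le1,
\]
where the bound uses convexity of the exponential. Together with \eqref{eq:edge}, this yields
\begin{equation}\label{eq:diff}
r_{\T P}-r_{\T P'}=\lambda\,MS_h\,BU\,BS_{h+\varphi}(r_P-r_{P'}).
\end{equation}
The multiplier $N=S_{h+\varphi}MS_h$ has modulus $|M|$. For unit vectors $f,f'$, the Cauchy--Schwarz inequality in $L^2(\omega_3)$ and \eqref{eq:norm} give
\[
\lambda|\langle NBf,Bf'\rangle|\le\lambda\,\langle|M|Bf,Bf\rangle^{1/2}\langle|M|Bf',Bf'\rangle^{1/2}\le\max\{\kappa(P),\kappa(P')\}.
\]
From \eqref{eq:diff} we conclude that
\begin{equation}\label{eq:onestep}
\mathsf d(\T P,\T P')\le\max\{\kappa(P),\kappa(P')\}\,\mathsf d(P,P'),\qquad\|r_{\T P}-r_{\T P'}\|\le\lambda\,\mathsf d(P,P').
\end{equation}

\emph{Step 4: many iterations.} Let $X$ be the posterior probability of $+$ given the output of $P$, under the prior $\rho$. Put $X_+=aX+b(1-X)$ and $X_-=bX+c(1-X)$. For an even function $f$,
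\[
\int f\,\dd m_P=\E\Big[\frac{X_++X_-}2\,f\Big(\frac{X_+-X_-}{X_++X_-}\Big)\Big].
\]
If $f$ is convex and continuous, so is the integrand as a function of $X$. This applies to the integrands of $\ell_P$ and $J_P(w)$, which are power series in $y^2$ with nonnegative coefficients. By Jensen's inequality, $\ell_P$ and $J_P(w)$ cannot decrease when more is observed, so $\kappa(P)$ cannot increase.

By martingale convergence, $\ell_{\T^tP^0}\uparrow\ell$ and $J_{\T^tP^0}(w)\uparrow J(w)$. The latter convergence is uniform on $[0,1/\eta]$ by Dini's theorem. Hence $\kappa_1:=\kappa(\T^{t_0}P^0)<1$ for some $t_0$. For $t\ge t_0$ and any $P$, the output of $\T^tP$ includes $T^{t_0}$, so $\kappa(\T^tP)\le\kappa_1$. Now \eqref{eq:onestep} gives $\|r_{\T^tP}-r_{\T^tP'}\|\le4\lambda\kappa_1^{t-t_0-1}$ for $t>t_0$. For $t\le t_0$ the norm is at most $4$.\qed

\subsection{Proof of Lemma~\ref{lem:first}}
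Since $P^\infty=\T P^\infty$, we have $|H_{P^\infty}|=e^{-\Psi}$. Lemma~\ref{lem:linear} at $z=0$ then shows that
\[
\sup_zr_{P^\infty}(z)\le\int e^{-\Psi}\dd\omega_1\le\frac1{1+J}.
\]
By \eqref{eq:J}, $J\ge\gamma-\lambda_0/(1+J)$. Equivalently, $J(1+J-\gamma)\ge\gamma-\lambda_0>0$. As $J\ge0$, both factors are positive.\qed

\subsection{Proof of Lemma~\ref{lem:second}}
\emph{Step 1: the test function.} The characteristic function of $\omega_*$ equals $2s/(1+s)$ at $\atanh y$ and $s^2$ at $2\atanh y$. Therefore
\[
\phi(y):=\int\psi_y\,\dd\omega_*=1-\frac{2s^2}{1+s}=y^2\zeta(y),\qquad\zeta(y):=1-\frac{s^2}{(1+s)^2}\in\Big[\frac34,1\Big],
\]
and
\begin{equation}\label{eq:psi2}
\int\psi_y^2\,\dd\omega_*=1-\frac{4s^2}{1+s}+\frac{s^2(1+s^2)}2=y^2\phi(y)-\frac{s^2(1-s)^3}{2(1+s)}\le y^2\phi(y).
\end{equation}
The derivative of $\zeta$ with respect to $y^2$ is $(1+s)^{-3}$, so $\zeta$ is convex as a function of $y^2$. Its chord from $y^2$ to $1$ has slope $(1+s)^{-2}$. Hence, for $y\le x\le\min\{1,y/\vartheta\}$,
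\begin{equation}\label{eq:chord}
y^2\zeta(x)\le\phi(y)+\frac{y^2(x^2-y^2)}{(1+s)^2}\le\phi(y)+\eta'(1-s)^2 .
\end{equation}

\emph{Step 2: merging the children.} Let $\Phi=\int\phi\,\dd m=\int\Psi\,\dd\omega_*$, so that $3J/4\le\Phi\le J$. By the Cauchy--Schwarz inequality, $\Psi(\xi)^2\le J\int_{y>0}y^{-2}\psi_y(\xi)^2\,\dd m$. With \eqref{eq:psi2}, this gives $\int\Psi^2\dd\omega_*\le J\Phi$.

The function $(1-e^{-v})/v=\int_0^1e^{-xv}\dd x$ is convex and decreasing in $v$. Jensen's inequality for the probability measure $\Psi\,\dd\omega_*/\Phi$ therefore yields
\begin{equation}\label{eq:merge}
\int(1-e^{-\Psi})\,\dd\omega_*\ge\Phi\,\frac{1-e^{-J}}J .
\end{equation}

\emph{Step 3: crossing an edge.} Write $P=P^\infty$. Let $n_+=\rho|a-b|$, $n_-=\bar\rho|c-b|$ and $n_0=\sqrt{\rho\bar\rho}\,|g-b|=\lambda/|\theta|$. We claim that
\begin{equation}\label{eq:n}
\sqrt{n_+n_-}\le n_0,\qquad\tfrac12(n_++n_-)\ge n_0\cosh2h .
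\end{equation}
Both are clear if $a=c$. If $a\ge c>b$ and $\rho\ge1/2$, they follow from $(a-b)(c-b)\le(g-b)^2$ and
\[
n_++n_-\ge\tfrac12(a+c)-b=g\cosh2h-b\ge(g-b)\cosh2h .
\]

Consider the pair of measures $W_\pm=n_\pm P_\pm$, and put
\[
\overline W=\frac{W_++W_-}2,\qquad\overline P=\frac{\hP_++\hP_-}2,\qquad x=\frac{|\dd W_+-\dd W_-|}{\dd W_++\dd W_-}.
\]
The fixed point property gives $|H_W|=\sqrt{n_+n_-}\,e^{-\Psi}$. By \eqref{eq:n} and \eqref{eq:merge},
\begin{equation}\label{eq:low}
\int\phi(x)\,\dd\overline W=\frac{n_++n_-}2-\int\operatorname{Re}H_W\,\dd\omega_*\ge n_0\Big(2\sinh^2h+\Phi\,\frac{1-e^{-J}}J\Big).
\end{equation}

We now bound the same integral from above. Since $a-b$ and $c-b$ have the same sign, $\hP_+-\hP_-=\pm(W_+-W_-)$, and so $x\,\dd\overline W=y\,\dd\overline P$. Since $\vartheta\le|a-b|/(a+b)$, we also have $\vartheta\overline P\le\overline W\le\overline P$. It follows that $y\le x\le y/\vartheta$. Note that $\int(1-s)^2\dd m=2\ell-J=(1-\alpha)J$. Hence \eqref{eq:chord} gives
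\begin{equation}\label{eq:up}
\vartheta\int\phi(x)\,\dd\overline W=\int\vartheta xy\,\zeta(x)\,\dd\overline P\le\int y^2\zeta(x)\,\dd\overline P\le\Phi+\eta'(1-\alpha)J .
\end{equation}
Combine \eqref{eq:low} with \eqref{eq:up}, divide by $\Phi$, and use $3J/4\le\Phi\le J$.\qed

\subsection{Proof of Lemma~\ref{lem:fail}}
Since $\gamma>\lambda\ge\lambda_0$, Lemma~\ref{lem:first} gives $J>\max\{0,k\}$. The first entry in \eqref{eq:kappa} is at least $1$, so $L\ge\ell=(1-\alpha/2)J>0$. This proves the chain in \eqref{eq:chain}. In particular $\lambda-1<2\log\lambda$, which forces $\lambda<4$.

Next, $y^2s^2=s(1+s)\cdot s(1-s)\le2s(1-s)$, and $\int s(1-s)\,\dd m=J-\ell$. So $s^2$ has mean at most $\alpha$ under the probability measure $y^2\dd m/J$. Jensen's inequality gives $J(w)\ge J/(1+\alpha w)$.

The second entry in \eqref{eq:kappa} is also at least $1$. Hence some $w\ge0$ satisfies $(k-\lambda\eta w)(1+\alpha w)\ge J$. As $J>k$, we must have $w>0$, and then
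\[
\alpha k-\lambda\eta\ge\frac{J-k}w+\lambda\eta\alpha w\ge2\sqrt{\lambda\eta\alpha(J-k)} .
\]
Equivalently, $(\sqrt{\lambda\eta}+\sqrt{\alpha(J-k)})^2\le\alpha J$. Therefore
\[
\sqrt{\lambda\eta}\le\sqrt\alpha\,\big(\sqrt J-\sqrt{J-k}\big)=\frac{k\sqrt{\alpha/J}}{1+\delta},
\]
which says that $(1+\delta)^2\eta\le\eta_0$. The rest of \eqref{eq:eta} follows from $\eta>0$, $\alpha\le1$, $k<J$ and $\lambda<4$.\qed

\end{document}
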